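# A Criterion for the Log-Sobolev Inequality of the Knapsack Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear constraints preserve the log-Sobolev inequality of the random walk on $\{0,1\}^N$. The constant is $O(N)$ if and only if every feasible set of $j$ items is contained in a fraction at least $e^{-O(j)}$ of the solutions. When a fixed proportion of the cube is feasible, we compute the constant up to a bounded factor. The criterion also applies to exponentially small sets of solutions, and gives mixing in time $O(N\log N)$ whenever all the weights are $O(1/N)$.

KEYWORDS: knapsack problem, log-Sobolev inequalities, spectral gap, order sampling

AMS SUBJECT CLASSIFICATION: 60J10, 60E15

## 1. Introduction

The random walk on the discrete cube satisfies a log-Sobolev inequality with constant $N$. One linear constraint may leave this order unchanged, or raise it to $N^2$ even though most of the cube remains feasible. In this paper we give a necessary and sufficient condition for the order to be preserved.

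Let $\mathcal S=\{0,1\}^N$, let $a\in(0,1]^N$, and set
$$\Delta=\{x\in\mathcal S:\ a\cdot x\le1\}.$$
(An item heavier than $1$ belongs to no solution and can be discarded.) Write $|x|=\sum_ix_i$, let $e_i$ be the $i$th unit vector, and let $T^ix$ be $x$ with its $i$th coordinate flipped. The knapsack chain has generator
$$\mathcal Lf(x)=\frac1N\sum_{i=1}^N\mathbf 1\{T^ix\in\Delta\}\big(f(T^ix)-f(x)\big)$$
and is reversible for the uniform probability $\eta$ on $\Delta$. We call $\kappa$ and $\gamma$ the smallest constants such that, for all $f$,
$$\operatorname{Ent}_\eta(f^2)\le\kappa N\,\eta(-\mathcal Lf\cdot f),\qquad \operatorname{Var}_\eta(f)\le\gamma N\,\eta(-\mathcal Lf\cdot f).$$
Here $\operatorname{Ent}_\eta(F)=\eta(F\log F)-\eta(F)\log\eta(F)$. The density of $\Delta$ is $\delta=2^{-N}\sharp\Delta$.

Following work of Saloff-Coste [15] and of Löwe and Meise [8], Mathieu [9] proved that $\kappa\le C_\varepsilon$ under the assumption

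(A) $\Delta\supset\{|x|\le\varepsilon N\}$ for some $\varepsilon>1/2$.

This forces $\delta$ to be exponentially close to $1$. For arbitrary weights, Morris and Sinclair [11] bounded the mixing time by $N^{9/2+o(1)}$.

More recent work, started by Ding and Mossel [5], deals with monotone sets of positive density. Fei and Ferreira Pinto [6] proved that $\gamma\le1/\delta$, see also [3]. Chen [4] obtained total variation mixing in time $O_\delta(N\log N)$. Density does not control $\kappa$, however: Oliveira Santos, Tripathi and Youssef [12] gave dense examples with $\kappa$ of order $N$. They also found the order of $\kappa$ for Hamming balls, and bounded $\kappa$ for monotone sets lying between two nearby balls.

### Statement of the main results

Order $\mathcal S$ coordinatewise and define
$$\Lambda=\max_{x\in\Delta,\ x\ne0}\ \frac1{|x|}\log\frac1{\eta(\{y:y\ge x\})},\qquad q=\min_i\eta(x_i=1).$$
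Note that $e^{-\Lambda}\le q\le1/2$.

**Theorem 1.1 (log-Sobolev inequality).** *There is a universal constant $C$ such that, for all $N$ and all $a$,*
$$\Lambda\ \le\ \kappa\ \le\ C\Lambda+C\min\Big\{\frac1\delta\log\frac e\delta,\ q^{-C}\Big\},\qquad\qquad\gamma\le q^{-C}.\tag{1.1}$$
*In particular, for another universal constant $C'$,*
$$\Lambda\le\kappa\le e^{C'\Lambda}.\tag{1.2}$$

By (1.2), a family of knapsack chains satisfies the conclusion of Mathieu's theorem if and only if $\Lambda$ is bounded on it. If at least half of the cube is feasible, (1.1) gives $\Lambda\le\kappa\le C\Lambda$, whatever the size of $\Lambda$. The criterion can be checked on the weights in the following cases.

**Corollary 1.2.**

(a) *If $\max_ia_i\le K/N$, then $\kappa$ is bounded by a function of $K$ only.*

(b) *If $\Delta\supset\{|x|\le N/2-t\sqrt N\}$, where $t\ge0$, then $\kappa$ is bounded by a function of $t$ only.*

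(c) *For $N\ge4$ and $0\le t\le\sqrt N/4$, some knapsack satisfies the hypothesis of* (b) *and has $\kappa\ge2t^2$.*

By (b), the constant $C_\varepsilon$ of [9] can be taken universal, and $\varepsilon$ can be lowered to $1/2-O(N^{-1/2})$. By (c), it cannot be lowered further. Part (a) follows from [9] when $K<2$. When $K>2$ it covers sets of exponentially small density with arbitrary unequal weights, for which, as far as we know, even $\gamma=O(1)$ is new.

The standard consequences of these inequalities (see [15, Chapter 2]) read as follows.

(i) *Spectral gap*: the gap of $\mathcal L$ is at least $q^C/N$.

(ii) *Hypercontractivity*: for $r>2$, $e^{t\mathcal L}$ is a contraction from $L_2(\eta)$ to $L_r(\eta)$ once $t\ge\frac14\kappa N\log(r-1)$.

(iii) *Mixing time*: if $\Lambda$ is bounded, in particular in cases (a) and (b), the chain mixes in $L_2$ from every starting point in time $O(N\log N)$.

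The theorem need not give the order of $\kappa$ when $\delta$ and $q$ are both small. Section 7 shows that the exponential in (1.2) cannot be avoided, and that (1.2) fails for general decreasing subsets of $\mathcal S$.

As in [9], we prove a defective inequality and tighten it with a Poincaré inequality. The defect obtained in Section 3 is of order $\log(e/\delta)$, which settles the dense case. For small $\delta$, Sections 4–6 generate a solution by deleting items in a weighted random order until the constraint is met. This turns a function on $\Delta$ into a function of independent variables.

That construction is a weighted relative of Rosén's order sampling [13]. Random orders also underlie the flows of [11], and functions are extended by averaging in [12]. Exponential tilting is classical, and is applied to knapsack counting in [16].

## 2. Inequalities on the cube

The letter $C$ denotes universal constants, not always the same. We set $L=\log(1/\delta)$ and write $\eta(F;A)=\eta(F\mathbf 1_A)$. For $x\in\Delta$ let
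$$\nabla_if(x)=x_i\big(f(x)-f(x-e_i)\big),\qquad|\nabla f|^2=\sum_i(\nabla_if)^2,$$
$$\mathcal D_i(f)=\eta\big((\nabla_if)^2\big),\qquad\mathcal D(f)=\sum_i\mathcal D_i(f)=N\eta(-\mathcal Lf\cdot f).$$
Functions on $\Delta$, including $\nabla_if$, are extended by $0$ outside $\Delta$.

If $f$ is the indicator of $\{y\ge x\}$, then $\mathcal D(f)=|x|\,\eta(f)$ and $\operatorname{Ent}_\eta(f^2)=-\eta(f)\log\eta(f)$. This proves that $\kappa\ge\Lambda$.

We use two product rules. If $0\le\zeta\le1$, then
$$\mathcal D(\zeta f)\le2\mathcal D(f)+2\eta(f^2|\nabla\zeta|^2).\tag{2.1}$$
If $0\le\varphi\le t$ vanishes outside $\Delta$ and $g=\varphi f$, then for all $x\in\mathcal S$ with $x_i=0$,
$$|g(x+e_i)-g(x)|\le t\,|\nabla_if(x+e_i)|+|f(x)|\,|\varphi(x+e_i)-\varphi(x)|.\tag{2.2}$$

On any probability space, Jensen's inequality and Rothaus' lemma [14] give, respectively, the two bounds
$$\mathsf E[g^2]\log\frac{\mathsf E[g^2]}{(\mathsf E|g|)^2}\ \le\ \operatorname{Ent}(g^2)\ \le\ \operatorname{Ent}\big((g-\mathsf Eg)^2\big)+2\operatorname{Var}(g).\tag{2.3}$$
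Gross' inequality [7] bounds the entropy of $g^2$ under the uniform law on $\mathcal S$ by $2^{-N}\sum_{\{x,y\}}(g(x)-g(y))^2$, the sum being over the edges of $\mathcal S$. With (2.3) and the Cauchy–Schwarz inequality, it shows that any $g$ vanishing outside a set $A$ satisfies
$$\log\frac{2^N}{\sharp A}\ \sum_xg(x)^2\le\sum_{\{x,y\}}\big(g(x)-g(y)\big)^2.\tag{2.4}$$

If $g$ takes values in an interval of length $l$, then $v=\operatorname{Var}(g)\le l^2/4$, and (2.3) gives $\operatorname{Ent}(g^2)\le v\log(l^2/v)+2v\le l^2$. Now let $\Psi$ be a bounded function of independent variables $U_1,\dots,U_N$. Suppose that $|\Psi-\Psi^i|\le R_i$, where $\Psi^i$ and $R_i$ do not depend on $U_i$. The subadditivity of variance and of entropy [2, Chapters 3 and 4] then yields
$$\operatorname{Var}(\Psi)+\operatorname{Ent}(\Psi^2)\le5\sum_i\mathsf E[R_i^2].\tag{2.5}$$

The first lemma is the truncation argument of [1].

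**Lemma 2.1.** *Let $\alpha,\alpha'\ge0$. Suppose that $\log(1/\eta(f\ne0))\le\alpha\mathcal D(f)+\alpha'$ whenever $\eta(f^2)=1$. Then $\kappa\le16\alpha+16(\alpha'+3)\gamma$.*

*Proof.* Let $f\ge0$ with $\eta(f^2)=1$, and let $f_j=\min((f-2^j)_+,2^j)$ for $j\ge0$. Since $\eta(f_j\ne0)\le4^{-j}$,
$$j\,\eta(f_j^2)\log4\le\alpha\mathcal D(f_j)+\alpha'\eta(f_j^2).$$
We have $\sum_j\mathcal D(f_j)\le\mathcal D(f)$ and $\sum_jf_j^2\le f^2$. Moreover $f^2\log f^2$ is at most $16(j+2)f_j^2\log4$ on $\{2^{j+1}\le f<2^{j+2}\}$, and at most $f^2\log4$ on $\{f<2\}$. Summing, and using homogeneity, we get for all $f\ge0$
$$\operatorname{Ent}_\eta(f^2)\le16\alpha\mathcal D(f)+(16\alpha'+46)\eta(f^2).$$
Apply this to $|f-\eta(f)|$ and use (2.3). □

**Lemma 2.2.** *Let $r_i\ge0$ and $Y=\sum_ir_i(2x_i-1)$. Then, for all $f$,*
$$\eta(f^2Y_+^2)\le4\big(\mathcal D(f)+\eta(f^2)\big)\sum_ir_i^2.$$

*Proof.* The map $x\mapsto x-e_i$ sends $\Delta\cap\{x_i=1\}$ injectively into $\Delta\cap\{x_i=0\}$. Hence $\eta((2x_i-1)F)\le\eta(\nabla_iF)$ for $F\ge0$. Take $F=f^2Y_+$. As $Y_+$ is increasing, for $x_i=1$ we have
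$$\nabla_iF(x)\le|\nabla_if(x)|\big(|fY_+|(x)+|fY_+|(x-e_i)\big)+2r_if(x)^2.$$
Multiply by $r_i$, sum and integrate. With $S=\eta(f^2Y_+^2)$ and $\|r\|^2=\sum r_i^2$, this gives
$$S\le\|r\|\sqrt{2S\mathcal D(f)}+2\|r\|^2\eta(f^2)\le S/2+\|r\|^2\big(\mathcal D(f)+2\eta(f^2)\big).\qquad\square$$

In our normalization, Theorem 1.6 of [6] implies that every nonempty decreasing subset of a cube, of density $\delta$, satisfies
$$\operatorname{Var}_\eta(f)\le\delta^{-1}\mathcal D(f).\tag{2.6}$$
We also need a biased version.

**Lemma 2.3.** *Let $\mu$ be a product measure on $\mathcal S$ with $\mu(y_i=1)\le1/2$ for all $i$. For any $g$ on $\Delta$,*
$$\min_{c\in\mathbf R}\sum_{y\in\Delta}\mu(y)(g(y)-c)^2\le\frac2{\mu(\Delta)}\sum_i\sum_{y:\,y_i=0}\mu(y)\big(\nabla_ig(y+e_i)\big)^2.$$

*Proof.* By continuity, assume that the marginals are multiples of $2^{-d}$. Realize $y_i$ as the indicator that an integer with $d$ fair binary digits exceeds a threshold. The preimage of $\Delta$ is a decreasing subset of $\{0,1\}^{dN}$ of density $\mu(\Delta)$, to which we apply (2.6). In $\{0,1\}^d$, at most $\sum_{j<d}2^j<2^d$ edges cross the threshold. Finally, when $y_i=0$, the probability of the coordinates $(y_j)_{j\ne i}$ is at most $2\mu(y)$. □

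## 3. Small sets and defective log-Sobolev inequality

**Lemma 3.1.** *If $\eta(f^2)=1$, then*
$$\log\frac1{\eta(f\ne0)}\le C\big(\Lambda\mathcal D(f)+L+1\big).$$

Let us sketch the argument. If the support of $f$ is very small, (2.4) forces the measure $f^2\eta$ to live on configurations that are almost full. We show that these configurations nevertheless hold few items, so that about $\mathcal D(f)$ heavy items must take up the room. Few solutions can contain these items, and $\Lambda$ limits how few. The splitting of the weights into a head and a tail is of the kind used in [10].

*Proof.* Set $\nu=f^2\eta$, $E=\mathcal D(f)$ and $K=\log(2^N/\sharp\{f\ne0\})$. We bound $K$. Let $\varepsilon\le1/4$ be a small universal constant and $k=\varepsilon^2K$. Since $\Lambda\ge\log2$, we may assume that
$$E+1\le\varepsilon^2k.\tag{3.1}$$
Then $16\le k<N$, so we can choose $h>0$ such that the numbers $b_i=\min(1,a_i/h)$ satisfy $\sum b_i^2=k$. The set $H=\{i:a_i\ge h\}$ has at most $k$ elements. Define
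$$\sigma(x)=\frac{1-a\cdot x}h,\qquad W(x)=\sum_ib_i(1-2x_i),\qquad R(x)=\sum_ib_i^2x_i.$$

*Step 1: $\sigma$ is small.* For $t>0$, apply (2.4) to $g=f\min(\sigma_+,t)$. A direction $i\in H$ contributes at most $2\sum_xg(x)^2$ to the right-hand side. For the other directions use (2.2). We obtain $(K-2k)\eta(g^2)\le2t^2E+2k$, hence
$$\nu\big(\min(\sigma,t)^2\big)\le4\varepsilon^2(1+t^2E/k).\tag{3.2}$$
In particular $\nu(\min(\sigma,1))\le3\varepsilon$.

*Step 2: $W$ is large.* Fix a nondecreasing $C^2$ function $\Phi$ on $[0,\infty)$, equal to $u^2$ on $[0,2]$ and constant on $[3,\infty)$. Let $\varphi=\Phi(\sigma)$, so that $|\nabla_i\varphi|\le Cb_i$. We claim that
$$N\mathcal L\varphi\ge R-Ck\min(\sigma,1)\qquad\text{on }\Delta\cap\{W\le k\}.\tag{3.3}$$

Suppose first that $\sigma<1$. Removing item $i$ raises $\varphi$ by at least $2\sigma b_i+b_i^2$. Adding it, when this is allowed, lowers $\varphi$ by at most $2\sigma b_i$. Thus $N\mathcal L\varphi\ge R-2\sigma W$.

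Suppose next that $\sigma\ge1$. Then coordinate $i$ contributes at least $-\Phi'(\sigma)b_i(1-2x_i)-Cb_i^2$ to $N\mathcal L\varphi$. For $i\notin H$ the flip is allowed and this is Taylor's formula. For $i\in H$ it holds because $b_i=1$ and $\Phi,\Phi'$ are bounded. Thus $N\mathcal L\varphi\ge-\Phi'(\sigma)W-Ck$. As $R\le k$, (3.3) follows.

Let $f_1=f\min(1,(2-2W/k)_+)$. By (2.1) and (3.1), $\mathcal D(f_1)\le2E+32/k\le2\varepsilon^2k$. Therefore
$$\eta(f_1^2\,N\mathcal L\varphi)=-\sum_i\eta\big(\nabla_i(f_1^2)\,\nabla_i\varphi\big)\le C\sqrt{k\mathcal D(f_1)}\le C\varepsilon k.$$
With (3.3) and Step 1, this gives $\eta(f_1^2R)\le C\varepsilon k$.

Now $W=k-2R-Y$, where $Y=\sum(b_i-b_i^2)(2x_i-1)$. Lemma 2.2 and (3.1) give $\nu(Y_+)\le2\varepsilon k$. On $\{W\le k/2\}$ we have $f_1=f$ and $2R+Y_+\ge k/2$. Consequently
$$\nu(W\le k/2)\le C\varepsilon.\tag{3.4}$$

*Step 3: the heavy items.* Removing an item $i\in H$ leads to a point where $\sigma\ge a_i/h$. Using (3.2) with $t=a_i/h$, we get
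$$\nu(x_i=1)\le2\nu(\sigma\ge a_i/h)+2\mathcal D_i(f)\le8\varepsilon^2(h/a_i)^2+8\varepsilon^2E/k+2\mathcal D_i(f).$$
Let $H_1=\{i\in H:\nu(x_i=1)\le16\varepsilon^2(h/a_i)^2\}$ and $H_2=H\setminus H_1$. For $i\in H_2$ the last display implies $\nu(x_i=1)\le16\varepsilon^2E/k+4\mathcal D_i(f)$. Hence
$$\nu\Big(\sum_{i\in H_1}\frac{a_i}hx_i\Big)\le16\varepsilon^2k,\qquad\nu\Big(\sum_{i\in H_2}x_i\Big)\le5E.\tag{3.5}$$

*Step 4: conclusion.* If $\varepsilon$ is small enough, Step 1, (3.4), (3.5) and Markov's inequality provide a point $x\in\Delta$ such that
$$\sigma(x)<1,\qquad W(x)>\frac k2,\qquad\sum_{i\in H_1}\frac{a_i}hx_i\le\frac k{16},\qquad\sum_{i\in H_2}x_i\le10E.$$
Let $z$ equal $x$ on $H_2$ and $0$ elsewhere. If $y\in\Delta$ and $y\ge z$, then
$$\sum_ib_i(y_i-z_i)\le\frac{1-a\cdot z}h=\sigma(x)+\frac{a\cdot(x-z)}h\le1+\frac k{16}+\sum_ib_i(x_i-z_i).$$
Thus $W(y)\ge W(x)-2-k/8\ge k/4$. By Hoeffding's inequality, such points form a fraction at most $e^{-k/32}$ of $\mathcal S$. By the definition of $\Lambda$, they form a fraction at least $\delta e^{-\Lambda|z|}$. Therefore $k\le32(L+10\Lambda E)$. □

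Lemmas 2.1 and 3.1 give
$$\kappa\le C\Lambda+C(1+L)\gamma.\tag{3.6}$$
Together with (2.6), this proves the part of (1.1) that involves $\delta$. It also proves the whole theorem when $\delta\ge1/2$.

## 4. Tilted measures

In Sections 4–6 we assume that $\delta<1/2$. Then $\sum a_i>2$, since otherwise each point or its complement would lie in $\Delta$. Set
$$\bar a=\max_ia_i,\qquad M=4\log(4/q)>8,\qquad B=M+1.$$
The letter $P$ stands for a quantity of the form $e^{CM}$, not always the same. It absorbs universal constants and powers of $M$, and it is bounded by a universal power of $1/q$.

**Lemma 4.1.** *There exist $\beta\in(0,M/\bar a]$ and a set of items $H$ such that the numbers $p_i=1/(1+e^{\beta a_i})$ satisfy*
$$\sum_{i\notin H}a_ip_i\le1\le\sum_ia_ip_i,\qquad\sum_{i\in H}p_i\le\frac12.$$

*Proof.* The sum $\sum a_ip_i$ exceeds $1$ at $\beta=0$. If it equals $1$ for some $\beta\le M/\bar a$, take that $\beta$ and $H=\emptyset$. Otherwise take $\beta=M/\bar a$, so that $\sum a_ip_i>1$. Set $H=\{i:a_i>\bar a/2\}$ and $u_0=\sum_{i\notin H}a_ip_i$.

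Let $n(u)$ count the configurations of the items outside $H$ whose weight is at most $u$, and let $0\le u<u_0$. Under the uniform law on these configurations the mean weight is less than $u_0$, so some item $i\notin H$ is present with probability at most $p_i$. That probability is at least $n(u-a_i)/(2n(u))$. Hence
$$n(u-a_i)\le2p_i\,n(u)\le e^{-\beta a_i/2}n(u).$$
Repeat this step until the capacity has dropped by at least $\bar a/2$ or has become negative. The total drop is at most $\bar a$, so
$$n(u-\bar a)\le e^{-M/4}n(u)=\frac q4\,n(u),\qquad0\le u<u_0.\tag{4.1}$$

Removing the heaviest item shows that $\eta(a\cdot x\le1-\bar a)\ge q$. Conditioning on the coordinates in $H$ and using (4.1), we see that
$$A=\Big\{x:\ a\cdot x\le1-\bar a,\ \ \sum_{i\in H}a_ix_i\le1-u_0\Big\}$$
satisfies $\eta(A)\ge q/2$. Let $r$ be the maximum of $\sum_{i\in H}x_i$ over $A$. Then $u_0+r\bar a/2\le1$.

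Any missing item of $H$ can be added to a point of $A$ without leaving $\Delta$, and each resulting point arises at most $r+1$ times. Thus $(\sharp H-r)q/2\le r+1$, and $\sharp H\le3(r+1)/q$. Since $p_i\le e^{-M/2}=q^2/16$ on $H$, we get $\sum_{i\in H}p_i\le(r+1)/4$.

If $r\ge1$, this gives $\sum a_ip_i\le u_0+r\bar a/2\le1$, which was excluded. So $r=0$, and the lemma follows. □

Fix $\beta$ and $H$ as in the lemma and define
$$w_i=\beta a_i\le M,\qquad V=\sum_iw_i^2,\qquad s(x)=\beta(1-a\cdot x).$$
Thus $\Delta=\{s\ge0\}$. For $t\ge0$, let $\mu_t$ be the product measure with marginals $p_i(t)=1/(1+e^{tw_i})$. Then
$$\mu_t(x)=m(t)e^{ts(x)},\qquad m(t)=e^{-t\beta}\prod_i(1+e^{-tw_i})^{-1}.\tag{4.2}$$
Differentiation and Lemma 4.1 give
$$(\log m)'(t)=-\mu_t(s),\qquad(\log m)''\le-\tfrac14e^{-2M}V\ \text{ on }[0,2],\qquad-\tfrac M2\le\mu_1(s)\le0.\tag{4.3}$$
In particular $m$ is nondecreasing on $[0,1]$. By concavity of $\tanh$,
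$$\frac{w_i}{2M}\le1-2p_i(1)=\tanh\frac{w_i}2\le\frac{w_i}2.\tag{4.4}$$

**Lemma 4.2.** *The following hold:*

(i) $\mu_1(\Delta)\ge1/P$;

(ii) $V/(8M^2)\le L\le V+CM$;

(iii) *for all $f$,* $\ \eta(f^2)\le\frac2L\mathcal D(f)+P\,\eta(f^2;s<B)$.

*Proof of* (i). Under $\mu_1$, no item of $H$ is present with probability at least $1/2$. This event is independent of $Y=\sum_{i\notin H}w_i(x_i-p_i(1))$, and together with $Y\le0$ it implies $x\in\Delta$. We may assume that $Y$ is not identically $0$.

Each $x_i$ has variance at least $e^{-M}/4$, so $\mu_1(Y^4)\le(3+4e^M)\mu_1(Y^2)^2$. Since $Y$ is centered, Hölder's inequality gives
$$\frac{\mu_1(Y^2)^3}{\mu_1(Y^4)}\le\mu_1(|Y|)^2=4\mu_1(Y_-)^2\le4\mu_1(Y^2)\,\mu_1(Y\le0).$$
Hence $\mu_1(Y\le0)\ge1/P$.

*Proof of* (ii). By (4.2) and (4.3), $\sharp\Delta\le1/m(1)$ and $\log m(1)\ge\mu_1(\log\mu_1)$. So $L$ is at least the relative entropy of $\mu_1$ with respect to the uniform law on $\mathcal S$. By Pinsker's inequality in each coordinate and (4.4), this is at least $\frac12\sum(1-2p_i(1))^2\ge V/(8M^2)$. For the upper bound, combine (i) with
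$$\mu_1(\Delta)^2\le\sharp\Delta\sum_x\mu_1(x)^2=\delta\prod_i\big(1+\tanh^2(w_i/2)\big)\le e^{-L+V/4}.$$

*Proof of* (iii). Apply (2.4) and (2.2) with $\varphi=\min(s_+,1)$. Since $|\varphi(x+e_i)-\varphi(x)|\le w_i\mathbf 1\{s(x)<B\}$, we get
$$L\,\eta(f^2;s\ge1)\le2\mathcal D(f)+2V\eta(f^2;s<B).$$
Conclude with (ii). □

## 5. Thinning and Poincaré inequality

Let $U_1,\dots,U_N$ be independent nonnegative lifetimes with $\mathsf P[U_i>t]=p_i(t)$ for $t\ge0$. In particular $\mathsf P[U_i=0]=1/2$. The process $Z_t=(\mathbf 1\{U_i>t\})_i$ has law $\mu_t$ at time $t$. It is Markov, and item $i$ disappears at rate $w_i(1-p_i(t))$. In reversed time, item $i$ appears at rate $w_ip_i(t)$. The process $s(Z_t)$ is nondecreasing, and almost surely its jumps are at most $M$.

Fix a horizon $\theta\in\{1,2\}$, let $\Omega=\{Z_\theta\in\Delta\}$, and define for $u\ge0$
$$\tau(u)=\theta\wedge\inf\{t\ge0:s(Z_t)\ge u\},\qquad\xi(u)=Z_{\tau(u)}.$$
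To a function $f$ on $\Delta$ we associate the random variables
$$Gf=\int_B^{B+1}f(\xi(u))\,du,\qquad\omega_f=\max_{t,t'\in[\tau(0),\tau(2B)]}|f(Z_t)-f(Z_{t'})|.$$
Both vanish outside $\Omega$. Averaging over the level $u$ is what makes the indirect influence of item $i$ proportional to $w_i$, regardless of the arithmetic of the weights. Note that
$$Gf=f(Z_\theta)\qquad\text{when }s(Z_\theta)<B.\tag{5.1}$$

Finally, set
$$I=\{t\in[0,\theta):0\le s(Z_t)<2B\},\qquad J=\sharp\Delta\,\Big(m(\theta)+(V+1)\int_0^\theta m(t)\,dt\Big).$$
We write $|I|$ for the length of $I$, and $\int_IF$ for $\int_IF(Z_t)\,dt$.

**Lemma 5.1.** *For any $F\ge0$ on $\Delta$,*
$$\mathsf E\int_0^{2B}F(\xi(u))\,du\le PJ\,\eta(F),\qquad V\,\mathsf E\int_IF\le PJ\,\eta(F).$$

*Proof.* The second bound is immediate from (4.2). For the first, fix $x\in\Delta$. If $\xi(u)=x$ with $u\le2B$, one of three things happens.

- We have $Z_0=x$. This has probability $m(0)\le\int_0^1m$.
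- We have $Z_\theta=x$ and $s(x)<u$. This has probability at most $Pm(\theta)$.
- The process jumps from some $x+e_j$ to $x$ during $(0,\theta]$, and $s(x)-w_j<u\le s(x)$.

In the third case $s(x)<2B+M$, so the jump has probability at most $w_j\int_0^\theta\mu_t(x+e_j)\,dt\le Pw_j\int_0^\theta m$. Moreover $u$ is confined to an interval of length $w_j$. Integrating in $u$ and summing over $j$, we get $\int_0^{2B}\mathsf P[\xi(u)=x]\,du\le PJ/\sharp\Delta$. □

Let $\ell_f$ be the supremum of $\mathsf E[\,|I|\mid Z_t=x]$ over $t\le\theta$ and over the points $x\in\Delta$ such that $s(x)<2B$ and $f(x)^2+|\nabla f|^2(x)>0$. (If there is no such point, $\ell_f=0$.) By Fubini's theorem,
$$\mathsf E\Big[|I|\int_IF\Big]\le\ell_f\,\mathsf E\int_IF\qquad\text{for }F=f^2\text{ and }F=|\nabla f|^2.\tag{5.2}$$
A superscript $i$ will mean that $U_i$ has been replaced by $0$. Since $\mathsf P[U_i=0]=1/2$, every nonnegative functional $\Xi$ of the lifetimes satisfies
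$$\mathsf E[\Xi^i]\le2\,\mathsf E[\Xi].\tag{5.3}$$

**Lemma 5.2.** *There are variables $R_i\ge0$, with $R_i$ not depending on $U_i$, such that $|Gf-G^if|\le R_i$ on $\Omega$ and*
$$\sum_i\mathsf E[R_i^2]+V\,\mathsf E[\omega_f^2]\le PJ(1+V\ell_f)\,\mathcal D(f).$$

*Proof.* We start with $\omega_f$. It is at most twice the supremum over $t\le\theta$ of the absolute value of
$$\sum_{0<r\le t}\mathbf 1\{0\le s(Z_{r-})<2B\}\big(f(Z_r)-f(Z_{r-})\big).$$
The compensator of this process is bounded in absolute value by $\int_I\sum_jw_j|\nabla_jf|\le\sqrt V\int_I|\nabla f|$. Its martingale part has predictable quadratic variation at most $M\int_I|\nabla f|^2$. Doob's inequality, the Cauchy–Schwarz inequality, (5.2) and Lemma 5.1 give
$$V\,\mathsf E[\omega_f^2]\le C(M+V\ell_f)\,V\,\mathsf E\int_I|\nabla f|^2\le PJ(1+V\ell_f)\mathcal D(f).\tag{5.4}$$

Now fix $i$. We have $s(Z^i_t)=s(Z_t)+w_i\mathbf 1\{t<U_i\}$, and therefore $\tau^i(u)\le\tau(u)\le\tau^i(u+w_i)$. Let $v=-\infty$ if $U_i=0$, let $v=+\infty$ if $U_i>\theta$, and let $v=s(Z_{U_i-})$ otherwise. Then
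$$\tau(u)=\tau^i(u+w_i)\ \text{ for }u\le v,\qquad\tau(u)=\tau^i(u)\ \text{ for }u>v+w_i.\tag{5.5}$$
Indeed, in the first case $\tau(u)<U_i$, and before time $U_i$ the two processes $s(Z^i_t)$ and $s(Z_t)$ differ by exactly $w_i$. In the second case neither reaches $u$ before $U_i$, and from then on they agree.

On $\Omega$, write
$$f(\xi(u))-f(\xi^i(u))=\nabla_if(\xi(u))+\big[f(Z^i_{\tau(u)})-f(\xi^i(u))\big].$$
The first term vanishes unless $\tau(u)<U_i$. In that case $u\le v$ and $\xi(u)=\xi^i(u+w_i)+e_i$. So its absolute value is at most $g_i(\xi^i(u+w_i))$, where $g_i(x)=(1-x_i)|\nabla_if(x+e_i)|$. Note that $\eta(g_i^2)=\mathcal D_i(f)$.

Next we integrate the bracket over $[B,B+1]$, using (5.5). Put $\psi(u)=f(\xi^i(u))$. The part $\{u\le v\}$, if not empty, is an interval $[B,b]$. It contributes
$$\int_B^b\big(\psi(u+w_i)-\psi(u)\big)\,du=\int_b^{b+w_i}\psi-\int_B^{B+w_i}\psi,$$
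which is at most $w_i\omega^i_f$ in absolute value because $b+w_i\le2B$. The part $\{v<u\le v+w_i\}$ has length at most $w_i$, and there the bracket is bounded by $\omega_f^i$. On the remaining part the bracket is $0$.

We may thus take
$$R_i=\int_B^{B+1}g_i(\xi^i(u+w_i))\,du+2w_i\omega_f^i.$$
By (5.3) and Lemma 5.1, $\mathsf E[R_i^2]\le PJ\mathcal D_i(f)+16w_i^2\,\mathsf E[\omega_f^2]$. Sum over $i$ and use (5.4). □

**Lemma 5.3.** *We have $\gamma\le P(1+V)^2$.*

*Proof.* Take $\theta=1$. Then $\ell_f\le1$ and $J\le(V+2)m(1)\sharp\Delta$. For $y\in\Delta$, let $g(y)=\mathsf E[Gf\mid Z_1=y]$. By (5.1), $g=f$ on $\{s<B\}$.

Suppose that $y_i=0$ and $y+e_i\in\Delta$. The lifetimes $(U_j)_{j\ne i}$ have the same law given $Z_1=y$ and given $Z_1=y+e_i$. Hence $|g(y+e_i)-g(y)|\le2\,\mathsf E[R_i\mid Z_1=y]$. By (4.2) and Lemmas 2.3, 4.2(i) and 5.2, there is a number $c$ such that
$$m(1)\,\sharp\Delta\ \eta\big((f-c)^2;s<B\big)\le\sum_{y\in\Delta}\mu_1(y)(g(y)-c)^2\le PJ(1+V)\mathcal D(f).$$
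It remains to apply Lemma 4.2(iii) to $f-c$, recalling that $L>\log2$. □

## 6. Log-Sobolev inequality for small densities

We now remove the dependence on $V$. When $V$ is large, $s(Z_t)$ typically crosses $[0,2B)$ in a time of order $1/V$, well before time $2$. Two cutoffs will discard the exceptions.

**Lemma 6.1.** *Let $\theta=2$ and $V\ge e^{4M}$. There is a linear map $\Psi$ from functions on $\Delta$ to bounded random variables such that $0\le\Psi1\le1$ and, for all $f$,*
$$\operatorname{Var}(\Psi f)+\operatorname{Ent}\big((\Psi f)^2\big)\le PJ\Big(\mathcal D(f)+\frac{\eta(f^2)}V\Big),\tag{6.1}$$
$$J\eta(f^2)\le P\,\mathsf E[(\Psi f)^2]+PJ\,\frac{\mathcal D(f)+\eta(f^2)}V,\tag{6.2}$$
$$\mathsf E|\Psi f|\le PJ\,\eta(|f|).\tag{6.3}$$

*Proof.* Let $\rho=e^{-M}/(16M)$ and $Q(x)=V^{-1}\sum w_i^2x_i$. The assumption on $V$ implies that $\rho V\ge8BM$. Define
$$\zeta=\min\Big(1,\Big(\frac{\min(Q,1-Q)}\rho-1\Big)_+\Big),\qquad\chi=\min\big(1,s(Z_2)_+\big),\qquad\Psi f=\chi\,G(\zeta f).$$
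Lemma 5.1 gives (6.3). Put $g=\zeta f$. As $|\nabla\zeta|^2\le M^2/(\rho^2V)$, (2.1) gives
$$\mathcal D(g)\le2\mathcal D(f)+P\eta(f^2)/V.\tag{6.4}$$

*Step 1: the endpoint.* By (4.3), $(\log m)'\le M/2-e^{-2M}V/8\le-e^{-2M}V/16$ on $[3/2,2]$. Comparing $m(2)$ with the values of $m$ on $[3/2,7/4]$, we get
$$m(2)\le4\exp(-e^{-2M}V/64)\int_0^2m.$$
It follows that $m(2)\sharp\Delta\le PJ/V^2$, and that
$$J\le2V\sharp\Delta\int_0^2m,\qquad\mathsf E\big[g(Z_2)^2;s(Z_2)<B\big]\le\frac{PJ}{V^2}\,\eta(f^2).\tag{6.5}$$

*Step 2: the crossing time.* We show that $\ell_g\le P/V$. A point $x$ entering the definition of $\ell_g$ satisfies $\rho\le Q(x)\le1-\rho+M^2/V\le1-\rho/2$. Condition on $Z_t=x$. For $r\in I$, the points $Z_r$ and $x$ are comparable and $|s(Z_r)-s(x)|<2B$. Hence $|Q(Z_r)-Q(x)|\le2BM/V\le\rho/4$, and both $Q(Z_r)$ and $1-Q(Z_r)$ are at least $\rho/4$.

After time $t$, and until the end of $I$, the drift of $s(Z_r)$ is therefore at least $VQ(Z_r)/2\ge\rho V/8$. Its total increase over that period is at most $2B+M$. By optional stopping, the part of $I$ after $t$ has expected length at most $8(2B+M)/(\rho V)$.

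In reversed time, $s(Z_r)$ decreases on $I$ at mean rate at least $e^{-2M}V(1-Q(Z_r))/2\ge e^{-2M}\rho V/8$. The same argument bounds the expected length of the part of $I$ before $t$ by $8e^{2M}(2B+M)/(\rho V)$.

*Step 3: proof of* (6.1). Let $R_i$ be given by Lemma 5.2 applied to $g$. The variable $\chi$ vanishes outside $\Omega$, and $|\chi-\chi^i|\le w_i\mathbf 1\{s(Z_2^i)<B\}$. By (5.1),
$$|\chi Gg-\chi^iG^ig|\le R_i+w_i\,|g(Z_2^i)|\,\mathbf 1\{s(Z^i_2)<B\}.$$
The right-hand side does not depend on $U_i$, so (2.5) applies. Lemma 5.2, Step 2 and (6.4) bound the contribution of the $R_i$. By (5.3) and (6.5), the other terms contribute at most $PJ\eta(f^2)/V$.

*Step 4: the mass removed by $\zeta$.* We show that
$$\eta(f^2;\,s<B,\ \zeta<1)\le P\big(\mathcal D(f)+\eta(f^2)\big)/V.\tag{6.6}$$
By Lemma 2.2, it suffices to cover this event by two sets of the form $\{\sum r_i(2x_i-1)\ge\rho V\}$ with $0\le r_i\le w_i$.

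On $\{Q>1-2\rho\}$ take $r_i=w_i^2/M$. The sum then equals $(2Q-1)V/M\ge\rho V$.

On $\{Q<2\rho,\ s<B\}$ take $r_i=w_i-(1+e^{-M})d_i$, where $d_i=w_i(1-2p_i(1))$. These numbers are nonnegative since $(1+e^{-M})\tanh(M/2)\le1$. By (4.3) and (4.4),
$$\begin{aligned}\sum_ir_i(2x_i-1)&=2\big(\mu_1(s)-s(x)\big)+e^{-M}\sum_id_i-2(1+e^{-M})\sum_id_ix_i\\&\ge-M-2B+8\rho V-4\rho V\ \ge\ \rho V.\end{aligned}$$

*Step 5: proof of* (6.2). Let $g^*=\sup_{t\in I}|g(Z_t)|$, with $g^*=0$ if $I$ is empty. Then $\int_Ig^2\le g^*\big(|I|\int_Ig^2\big)^{1/2}$. The Cauchy–Schwarz inequality and (5.2) give $\mathsf E\int_Ig^2\le\ell_g\,\mathsf E[(g^*)^2]$. Since $\mu_t(x)\ge m(t)$ on $\Delta$, (6.5) and Step 2 yield
$$J\eta(g^2;s<B)\le2V\,\mathsf E\int_Ig^2\le P\,\mathsf E[(g^*)^2].$$
By (5.1),
$$g^*\le|Gg|+\omega_g\le|\Psi f|+|g(Z_2)|\mathbf 1\{s(Z_2)<B\}+\omega_g.$$
The second term is controlled by (6.5). For the third, Lemma 5.2 and Step 2 give $\mathsf E[\omega_g^2]\le PJ\mathcal D(g)/V$. With (6.4) and (6.6), we conclude that $J\eta(f^2;s<B)$ is bounded by the right-hand side of (6.2). Lemma 4.2(iii), in which $2/L\le16M^2/V$, completes the proof. □

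*End of the proof of Theorem 1.1.* It remains to show that $\gamma\le P$ and $\kappa\le C\Lambda+P$. Fix $P_1=e^{C_1M}$, with $C_1\ge4$ universal, such that (6.1)–(6.3) hold with $P=P_1$ whenever $V\ge e^{4M}$.

If $V<4P_1^2$, then $\gamma\le P$ by Lemma 5.3 and $L\le P$ by Lemma 4.2(ii). We conclude with (3.6).

Assume now that $V\ge4P_1^2$. By (6.2),
$$\mathsf E[(\Psi f)^2]\ge\frac J{2P_1}\qquad\text{whenever }\eta(f^2)=1\text{ and }\mathcal D(f)\le\frac V{4P_1}.\tag{6.7}$$
The choice $f=1$ shows that $J\le2P_1$ and $\mathsf E[\Psi1]>0$.

Given any $f$, we can therefore subtract a constant from it so that $\mathsf E[\Psi f]=0$. Inserting (6.1) in (6.2) then gives $\eta(f^2)\le2P_1^2\mathcal D(f)+\frac12\eta(f^2)$. Hence $\gamma\le4P_1^2$.

Finally, let $\eta(f^2)=1$ and $A=\{f\ne0\}$. By (6.3), $(\mathsf E|\Psi f|)^2\le P_1^2J^2\eta(A)$. If $\mathcal D(f)\le V/(4P_1)$, then (2.3), (6.1) and (6.7) give
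$$\log\frac1{4P_1^4\,\eta(A)}\le\frac{\operatorname{Ent}((\Psi f)^2)}{\mathsf E[(\Psi f)^2]}\le2P_1^2\big(\mathcal D(f)+1\big).$$
If $\mathcal D(f)>V/(4P_1)$, then $L\le CV\le P\mathcal D(f)$ by Lemma 4.2(ii), and we use Lemma 3.1. In both cases
$$\log\frac1{\eta(A)}\le(C\Lambda+P)\mathcal D(f)+P.$$
Lemma 2.1 now gives $\kappa\le C\Lambda+P$, which completes the proof of (1.1). Since $1/q\le e^\Lambda$ and $\Lambda\ge\log2$, (1.2) follows. □

## 7. Examples

*Proof of Corollary 1.2.* For (a) and (b) it is enough, by (1.2), to bound $\Lambda$. Let $x\in\Delta$ with $j=|x|\ge1$.

(a) We may assume that $K\ge1$. Let $n(u)=\sharp\{y\in\mathcal S:a\cdot y\le u\}$ and $d=1/(8N)$. Suppose that $u\ge1/4$ and $u<a\cdot y\le u+d$. Then $y$ contains at least $N/(8K)$ items of weight at least $d$, and removing any one of them brings the weight to at most $u$. Counting edges, we get $n(u+d)\le(1+8K)n(u)$.

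If $j\le N/(2K)$, then $a\cdot x\le Kj/N\le1/2$. The map $y\mapsto y\vee x$ is at most $2^j$-to-one, so
$$\eta(y\ge x)\ge2^{-j}\,\frac{n(1-a\cdot x)}{n(1)}\ge2^{-j}(1+8K)^{-9Kj}.$$
For larger $j$, we have $\eta(y\ge x)\ge2^{-N}\ge2^{-2Kj}$.

(b) Let $r=t\sqrt N+j$. If $r\le N/2$, the usual lower bound on binomial tails gives
$$\eta(y\ge x)\ge2^{-j}\,\mathsf P\big[\mathrm{Bin}(N,\tfrac12)\le N/2-r\big]\ge C^{-1}2^{-j}e^{-Cr^2/N}.$$
If $r>N/2$, the last bound follows from $\eta(y\ge x)\ge2^{-N}$. Hence $\Lambda\le C(1+t^2)$.

(c) Take $a_1=\frac12+\frac t{\sqrt N}+\frac1N$ and $a_i=\frac1N$ for $i\ge2$. Then $\Delta=\{x_1=0\}\cup\{|x|\le N/2-t\sqrt N\}$. Hoeffding's inequality gives $\eta(x_1=1)\le e^{-2t^2}$, so $\kappa\ge\Lambda\ge2t^2$. □

*The exponential in* (1.2) *is needed.* The following bottleneck is in the spirit of the lower bound in [11]. Take $n=2^d$ items of weight $1$ and $d\ge1$ items of weight $1/d$. Then $\Delta$ is a $d$-dimensional cube with $n$ leaves attached at the origin, and $\Lambda=\log(2n)$. Let $f$ be the indicator of the origin and the leaves. We have $\mathcal D(f)=d/(2n)$ and $\operatorname{Ent}_\eta(f^2)\ge1/5$, so $\kappa\ge e^\Lambda/(8\Lambda)$.

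*Linearity of the constraint is needed.* Let $N=2n$ and replace $\Delta$ by the decreasing set
$$\big\{(x',x'')\in\{0,1\}^n\times\{0,1\}^n:\ |x'|\le n/2\ \text{ or }\ x''=0\big\}.$$
Its density is at least $1/2$, and the computation in (b) shows that $\Lambda\le C$. The function $f=(|x'|-n/2)_+$ satisfies $\mathcal D(f)\le4\eta(f^2)$ and $\eta(f\ne0)\le2^{1-n}$. By (2.3), $\kappa\ge\frac14(n-1)\log2$.

## References

[1] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste (1995) Sobolev inequalities in disguise. *Indiana Univ. Math. J.* **44**, 1033–1074.

[2] S. Boucheron, G. Lugosi and P. Massart (2013) *Concentration Inequalities*. Oxford University Press.

[3] F. Chang, G. Sun and L. Yu (2025) Functional inequalities and random walks on increasing subsets of the hypercube. arXiv:2506.09852.

[4] Y. Chen, with an appendix by Y. Peres (2026) Mixing time under monotone censoring. arXiv:2609.16515.

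[5] J. Ding and E. Mossel (2014) Mixing under monotone censoring. *Electron. Commun. Probab.* **19**, 1–6.

[6] Y. Fei and R. Ferreira Pinto Jr. (2025) On the spectral expansion of monotone subsets of the hypercube. *APPROX/RANDOM*, LIPIcs **353**, Art. 42. arXiv:2505.02685.

[7] L. Gross (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061–1083.

[8] M. Löwe and C. Meise (2001) Note on the knapsack Markov chain. *Stoch. Process. Appl.* **94**, 155–170.

[9] P. Mathieu (2002) Log-Sobolev and spectral gap inequalities for the knapsack Markov chain. *Markov Processes Relat. Fields* **8**, 595–610.

[10] S. J. Montgomery-Smith (1990) The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109**, 517–522.

[11] B. Morris and A. Sinclair (2004) Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* **34**, 195–226.

[12] P. Oliveira Santos, R. Tripathi and P. Youssef (2026) Log-Sobolev under random monotone censoring. arXiv:2606.09221.

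[13] B. Rosén (1997) On sampling with probability proportional to size. *J. Statist. Plann. Inference* **62**, 159–191.

[14] O. S. Rothaus (1985) Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. *J. Funct. Anal.* **64**, 296–313.

[15] L. Saloff-Coste (1997) Lectures on finite Markov chains. Lect. Notes Math. **1665**, 301–413.

[16] A nearly linear-time FPRAS for counting knapsack (2026). Preprint, arXiv:2612.19605.
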